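# Collision-free minimizers in the Lagrangian formulation of optimal transport with a non-convex cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Lagrangian formulation of optimal transport with a non-convex cost due to Mikami and Yamamoto, an optimal path may stop at any time at no cost. We ask whether the stops can be arranged so that no two paths ever meet. We prove that this is possible if and only if the transport plan is monotone on every straight line, and that an arbitrarily short waiting time then suffices. For a smooth strictly concave cost and densities with separated supports, the answer depends on the dimension. A collision-free minimizer never exists in dimension one, exists only for a nowhere dense set of marginals in dimension two, and exists for generic marginals in dimension three or more. In this setting two stops per particle are enough whenever collisions can be avoided.

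**Keywords:** Lagrangian formulation, concave cost, Monge–Kantorovich problem, collision-free transport, Baire category

**AMS subject classifications:** 49Q22, 54E52, 28A75

## 1 Introduction

Let $P_0,P_1$ be Borel probability measures on $\mathbb R^d$. Let $\Pi(P_0,P_1)$ be the class of pairs $(X_0,X_1)$ of random variables, on any probability space, with these laws. The joint law of such a pair is called a plan. For a Borel function $\ell:[0,\infty)\to[0,\infty)$, the Monge–Kantorovich problem is
$$T(P_0,P_1):=\inf\{E[\ell(|X_1-X_0|)]:(X_0,X_1)\in\Pi(P_0,P_1)\}.\tag{1.1}$$

For a strictly convex cost, distinct optimal paths $(1-t)X_0+tX_1$ do not meet for $0<t<1$. This is what makes optimal transport the flow of a velocity field (see [12] and [16, Chapter 8]). The property fails for concave costs, whose optimal plans were studied in [9, 13].

Mikami and Yamamoto [14] gave a Lagrangian formulation that covers concave costs:
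$$\tilde V_1(P_0,P_1):=\inf E\left[\int_0^1N_1(X')\,\ell\left(\frac{|X'(t)|}{N_1(X')}\right)dt\right].\tag{1.2}$$
The infimum is over processes with Lipschitz paths and $(X(0),X(1))\in\Pi(P_0,P_1)$. Here $N_1(X'):=\|X'\|_\infty/|X(1)-X(0)|$, with $N_1(X'):=1$ if $X(1)=X(0)$.

Write $|A|$ for Lebesgue measure. For $A\subset[0,1]$ put
$$X(t;x,y,A):=x+\frac{|A\cap[0,t]|}{|A|}(y-x),$$
with $X(t;x,y,A):=x$ if $|A|=0$. A random set $A$ is called measurable if its indicator is jointly measurable in $(t,\omega)$.

Suppose that $\ell(0)=0$, that $\ell(u)/u$ is strictly decreasing, and that (1.1) is finite. By [14, Theorem 2.1], $\tilde V_1=T$, and the minimizers of (1.2) are exactly the processes
$$X(\cdot\,;X_0,X_1,A),\tag{1.3}$$
where $(X_0,X_1)$ minimizes (1.1) and $A$ is a random measurable set with $|A|>0$ a.s. on $\{X_0\ne X_1\}$.

Thus each particle must follow its segment, but it may stop whenever it likes. We ask whether this freedom can restore the property lost with convexity:

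*Can $A$ be chosen so that no two paths of (1.3) meet?*

Two particles that exchange their order on a common line must collide. We show that there is no other obstruction, for any plan in any dimension (Theorem 2.1). We then determine how often this obstruction occurs for concave costs (Theorem 2.2).

The closest earlier result that we know is that of Nurbekyan, Iannantuono and Oberman [15, Theorem 1]. They characterize the maps that cause no collision at constant velocity. For concave costs their condition holds for at most a nowhere dense set of marginals, by Theorem 2.2 (iv).

For finitely many bodies, avoiding collisions by adjusting speeds along fixed paths is classical [10]. The difficulty for a continuum is that one segment can cross uncountably many others. Our basic step sends two streams through a crossing in alternating periodic platoons, as at a traffic light (compare the lattice train schedules of [6]). We combine infinitely many such steps by Baire's theorem, in the spirit of Cellina [4] and Körner [11]. The result on two stops uses a theorem of Csörnyei [5].

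Section 2 contains the statements and section 3 the proofs. Two lemmas on optimal maps are proved in the Appendix.

## 2 Main result

We use the following assumptions.

**(A1)** $\ell:[0,\infty)\to[0,\infty)$, $\ell(0)=0$, and $\ell(u)/u$ is strictly decreasing on $(0,\infty)$.

**(A2)** $\ell\in C([0,\infty))\cap C^\infty((0,\infty))$, $\ell(0)=0$, and $\ell'>0>\ell''$ on $(0,\infty)$.

(A2) implies (A1), and it holds for $\ell(u)=u^p$, $0<p<1$.

A continuous process is *collision-free* if its law is concentrated on a Borel set $\mathcal G\subset C([0,1];\mathbb R^d)$ such that
$$\gamma(t)\ne\tilde\gamma(t)\quad\text{for all distinct }\gamma,\tilde\gamma\in\mathcal G\text{ and all }t\in(0,1).$$

A set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is *monotone on lines* if
$$\langle x-\tilde x,y-\tilde y\rangle\ge0\tag{2.1}$$
whenever $(x,y),(\tilde x,\tilde y)\in\Gamma$ and the four points $x,y,\tilde x,\tilde y$ lie on one line. A plan is monotone on lines if it is concentrated on a Borel set with this property.

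**Remark 2.1.** In the definition of a collision-free process, a single null set is removed for all times and all pairs of paths. The map $(t,\gamma)\mapsto(t,\gamma(t))$ is then injective on $(0,1)\times\mathcal G$, so it has a Borel inverse. Hence a collision-free process with Lipschitz paths is Markov and solves $X'(t)=b(t,X(t))$ a.e. for a Borel vector field $b$.

Put $\mathcal E:=\{(x,y)\in\mathbb R^d\times\mathbb R^d:x\ne y\}$. Our first theorem requires neither optimality nor any regularity of the plan.

**Theorem 2.1.** *Let $(X_0,X_1)$ have law $\pi$. Let $v:\mathcal E\to(0,\infty)$ be continuous, with $v(x,y)>|y-x|$. The following are equivalent.*

*(a) $\pi$ is monotone on lines.*

*(b) There is a collision-free process $X$ such that $(X(0),X(1))$ has law $\pi$ and each path stays in the segment $[X(0),X(1)]$.*

*(c) There is a random measurable set $A$, which is a function of $(X_0,X_1)$, such that $X(\cdot\,;X_0,X_1,A)$ is collision-free and*
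$$|A|=\frac{|X_1-X_0|}{v(X_0,X_1)}\quad\text{a.s. on }\{X_0\ne X_1\}.$$

The theorem applies to (1.2), and also to the problem with a speed limit $r$ considered in [14]:
$$V(P_0,P_1;\{\delta_r\}):=\inf\left\{E\left[\int_0^1\ell(|X'(t)|)dt\right]:\|X'\|_\infty\le r,\ (X(0),X(1))\in\Pi(P_0,P_1)\right\}.$$

**Corollary 2.1.** *Suppose that (A1) holds.*

*(i) Let $T(P_0,P_1)<\infty$. Then $\tilde V_1(P_0,P_1)$ has a collision-free minimizer if and only if some optimal plan for $T(P_0,P_1)$ is monotone on lines. In that case, for every $\varepsilon\in(0,1)$, there is a collision-free minimizer in which every non-constant path rests for a total time $\varepsilon$.*

*(ii) Let $P_0,P_1$ have compact supports, and let $r>\max\{|y-x|:x\in\operatorname{supp}P_0,\ y\in\operatorname{supp}P_1\}$. Then $V(P_0,P_1;\{\delta_r\})$ has a collision-free minimizer.*

Theorem 2.1 does not bound the number of stops. We can bound it when the segments do not overlap and the speeds are not prescribed.

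**Proposition 2.1.** *Let the law of $(X_0,X_1)$ be concentrated on a Borel set $\Gamma\subset\mathcal E$. Suppose that for distinct $(x,y),(\tilde x,\tilde y)\in\Gamma$ we have $x\ne\tilde x$ and $y\ne\tilde y$, and that $[x,y]\cap[\tilde x,\tilde y]$ has at most one point. Then there is a random measurable set $A$, which is a union of three intervals of positive length, such that $X(\cdot\,;X_0,X_1,A)$ is collision-free.*

Now fix non-empty bounded open sets $D_0,D_1\subset\mathbb R^d$ with disjoint closures. Let $\mathcal D$ be the set of pairs $(P_0,P_1)$ of absolutely continuous probability measures with $P_i(D_i)=1$. It is complete for the total variation distance. Define two subsets of $\mathcal D$:

- $\mathcal C$ is the set of pairs for which $\tilde V_1$ has a collision-free minimizer.
- $\mathcal C_0$ is the set of pairs for which $\tilde V_1$ has a collision-free minimizer with constant velocities.

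**Theorem 2.2.** *Suppose that (A2) holds.*

*(i) If $d=1$, then $\mathcal C$ is empty.*

*(ii) If $d=2$, then $\mathcal C$ is non-empty and nowhere dense in $\mathcal D$.*

*(iii) If $d\ge3$, then $\mathcal C$ is a dense $G_\delta$ subset of $\mathcal D$.*

*(iv) In every dimension, $\mathcal C_0$ is nowhere dense in $\mathcal D$.*

*(v) Every pair in $\mathcal C$ has a collision-free minimizer whose paths stop exactly twice between departure and arrival.*

**Remark 2.2.** For generic marginals in dimension $d\ge3$, motion without waiting has collisions, while any positive waiting time suffices to remove all of them. We do not know whether a short waiting time and a bounded number of stops can be achieved together. We make no claim of absolute continuity for the laws at intermediate times.

## 3 Proofs of results in section 2

We begin with the construction behind (a)⇒(c) in Theorem 2.1. Let $\pi$ be concentrated on a Borel set $\Gamma$ that is monotone on lines. Suppose that $\pi(\mathcal E)>0$, and let $\mu:=\pi(\,\cdot\,|\mathcal E)$.

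For $w=(x,y)\in\mathcal E$ put $e_w:=(y-x)/|y-x|$. We use $\langle e_w,\cdot\rangle$ as the coordinate on the oriented line of $w$. In this coordinate, motion at constant velocity is
$$\bar z_w(t):=\langle e_w,(1-t)x+ty\rangle.$$
Write $\tilde w\preceq w$ if $\tilde w$ and $w$ have the same oriented line and $\bar z_{\tilde w}\le\bar z_w$ on $[0,1]$. This is a closed partial order on $\mathcal E$. By (2.1), any two elements of $\Gamma$ with the same oriented line are comparable.

A *timetable* is a Borel map $z:w\mapsto z_w\in C([0,1])$, defined on a Borel subset of $\Gamma\cap\mathcal E$ of full $\mu$-measure, such that on its domain:

- $z_w$ is non-decreasing and $v(w)$-Lipschitz, and agrees with $\bar z_w$ at $t=0,1$;
- $z_{\tilde w}\le z_w$ whenever $\tilde w\preceq w$.

We write $X^z_w(t)$ for the point of the line of $w$ with coordinate $z_w(t)$. Timetables that agree $\mu$-a.e. are identified. They form a convex set $\mathcal Z$, which contains $\bar z$. It is complete for the metric $\int\min(1,\|z_w-\hat z_w\|_\infty)\,d\mu$, because both conditions pass to a.e. limits.

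Call a timetable *mixed* if it has the form $(1-\theta)z^0+\theta\bar z$ with $z^0\in\mathcal Z$ and $0<\theta<1$. Mixed timetables are dense. Each of them satisfies
$$\theta|y-x|\le z_w'\le v(w)-\theta\,(v(w)-|y-x|),\tag{3.1}$$
$$z_w(t)-z_{\tilde w}(t)\ge\theta\min(t,1-t)\,|w-\tilde w|\qquad(\tilde w\preceq w).\tag{3.2}$$
For $0<\eta<1/2$ let $J_\eta:=[\eta,1-\eta]$.

The first lemma lets us perturb a timetable without regard to the order, and restore the order afterwards.

**Lemma 3.1.** *Fix $\eta\in(0,1/2)$ and $\sigma>0$. Let $z$ be mixed, and let $K$ be a compact subset of its domain on which $z$ is continuous and $\sigma\le z_w'\le v(w)-\sigma$. Then the following holds for all sufficiently small $\delta>0$.*

*Let $H\subset K$ be compact. Let $\zeta:H\to C([0,1])$ be continuous, with each $\zeta_w$ Lipschitz and*
$$z_w\le\zeta_w\le z_w+\delta,\qquad\sigma\le\zeta_w'\le v(w)-\sigma.\tag{3.3}$$
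*Then there is $\hat z\in\mathcal Z$ with $z\le\hat z\le z+\delta$ such that, for every $(w,t)\in H\times J_\eta$,*
$$\hat z_w(t)=\zeta_{\tilde w}(t)\quad\text{for some }\tilde w\in H\text{ with }\tilde w\preceq w,\ |v(\tilde w)-v(w)|\le\sigma.\tag{3.4}$$

*Proof.* Take a piecewise linear $\chi:[0,1]\to[0,1]$ that equals $1$ on $J_\eta$, vanishes off $J_{\eta/2}$, and satisfies $|\chi'|\le2/\eta$. For $w\in H$ put $\xi_w:=z_w+\chi(\zeta_w-z_w)$. If $\delta\le\sigma\eta/4$, then $0\le\xi_w'\le v(w)-\sigma/2$.

For every $w$ in the domain of $z$ define
$$\hat z_w(t):=\max\big(\{z_w(t)\}\cup\{\xi_{\tilde w}(t):\tilde w\in H,\ \tilde w\preceq w\}\big).$$
The supremum of the second set is upper semicontinuous in $w$, so $\hat z$ is Borel. By transitivity, $\hat z$ preserves the order. It has the correct endpoints, and $z\le\hat z\le z+\delta$.

Suppose that $\tilde w\preceq w$ and $\xi_{\tilde w}(t)>z_w(t)$ for some $t$. Then $t\in J_{\eta/2}$, and (3.2) gives $|w-\tilde w|\le2\delta/(\theta\eta)$. Since $v$ is continuous and $K$ is compact, this implies $|v(w)-v(\tilde w)|\le\sigma/2$ when $\delta$ is small.

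Only such $\tilde w$ need be kept in the maximum. Hence $\hat z_w$ is a supremum of non-decreasing $v(w)$-Lipschitz functions, and $\hat z\in\mathcal Z$. Finally, (3.4) follows because $\xi_w=\zeta_w\ge z_w$ on $J_\eta$ for $w\in H$. ∎

**Lemma 3.2.** *The timetables such that $z_w'(t)\in\{0,v(w)\}$ for $d\mu\,dt$-a.e. $(w,t)$ form a residual subset of $\mathcal Z$.*

*Proof.* These are the zeros of
$$I(z):=\iint_0^1\frac{z_w'}{v(w)}\left(1-\frac{z_w'}{v(w)}\right)dt\,d\mu.$$
The integral $\int z_w'\,dt$ is fixed, and $\int(z_w')^2dt$ is lower semicontinuous under uniform convergence. By Fatou's lemma, $I$ is upper semicontinuous. It remains to show that $\{I<5\eta\}$ is dense for each $\eta$.

Let $z$ be mixed. By Lusin's theorem, $z$ is continuous on a compact set $K$ with $\mu(K)>1-\eta$. By (3.1) we can choose $0<\sigma\le\eta\min_Kv$ such that $2\sigma\le z_w'\le v(w)-2\sigma$ on $K$. Let $\delta$ be small.

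For $w_0\in K$, approximate $z_{w_0}+\delta/2$ within $\delta/4$ by a piecewise linear function with slopes $2\sigma$ and $v(w_0)-2\sigma$. For $w\in K$ near $w_0$ we have $|v(w)-v(w_0)|\le\sigma$, and this function satisfies (3.3). A finite cover of $K$ gives a Borel map $\zeta$ with finitely many values. It is continuous on a compact set $H\subset K$ with $\mu(H)>1-\eta$.

Apply Lemma 3.1. Two Lipschitz functions have the same derivative a.e. on the set where they coincide. So by (3.4), a.e. on $H\times J_\eta$, either $\hat z_w'=2\sigma$ or $\hat z_w'\ge v(w)-4\sigma$. Therefore $I(\hat z)\le4\eta+3\eta/4<5\eta$. ∎

For $R\subset\mathcal E\times\mathcal E$, let $\mathcal O(R,\eta)$ be the set of $z\in\mathcal Z$ for which some Borel subset $H$ of the domain satisfies $\mu(H)>1-\eta$ and
$$\inf\{|X^z_w(t)-X^z_{\tilde w}(t)|:(w,\tilde w)\in R\cap(H\times H),\ t\in J_\eta\}>0.$$
This set is open, since nearby timetables are uniformly close off a set of small measure.

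The next lemma is the main step. It separates two crossing streams.

**Lemma 3.3.** *For linear forms $a,b$ on $\mathbb R^d$, let*
$$U:=\{w:0<-b(e_w)<a(e_w)/2\},\qquad\tilde U:=\{w:0<-a(e_w)<b(e_w)/2\}.$$
*Then $\mathcal O(U\times\tilde U,\eta)$ is dense in $\mathcal Z$.*

*Proof.* The sets $U$ and $\tilde U$ are disjoint. There are continuous functions $\lambda_w\in(0,1/2)$ and $k_w\in\mathbb R$ such that, on the line of $w$,
$$b+\lambda_wa=k_w\quad(w\in U),\qquad a+\lambda_wb=k_w\quad(w\in\tilde U).$$
We describe the motion of $w\in U$ by its $a$-coordinate, and that of $w\in\tilde U$ by its $b$-coordinate.

Let $z$ be mixed. Choose compact sets $K\subset U$ and $\tilde K\subset\tilde U$ on which $z$ is continuous, leaving out less than $\eta/2$ of the mass of $U\cup\tilde U$. Choose $\sigma>0$ with $2\sigma\le z_w'\le v(w)-2\sigma$ on $K\cup\tilde K$. Let $\delta$ be as small as Lemma 3.1 requires for $K\cup\tilde K$.

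Fix $m\in(0,1)$ such that $a(e_w)\sigma\ge m$ and $a(e_w)v(w)\le1/m$ on $K$, and likewise for $b$ on $\tilde K$. The constants in $O(\cdot)$ below depend only on $m$. Let $\kappa\in(0,1)$ be a small number, to be chosen depending only on $m$.

*Step 1: finitely many fronts.* Let $w_0\in K$. Extend $z_{w_0}+\delta/2$ to $\mathbb R$ with slope $2\sigma$, and mollify it with error at most $\delta/4$. Let $\alpha$ be the $a$-coordinate of the resulting motion on the line of $w_0$. The motion on the line of $w$ with $a$-coordinate $\alpha+u$ satisfies (3.3) whenever $w\in K$ is near $w_0$ and $\|u\|_{C^1}$ is small. The same holds on $\tilde K$ with $b$ in place of $a$.

By compactness we obtain finite Borel partitions $K=\bigcup_iK_i$ and $\tilde K=\bigcup_j\tilde K_j$, smooth functions $\alpha_i,\beta_j$ on $\mathbb R$, numbers $\lambda_i,\tilde\lambda_j\in(0,1/2)$, and $\varepsilon_0>0$ with these properties:

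- $m\le\alpha_i',\beta_j'\le1/m$.
- $|\lambda_w-\lambda_i|\le\kappa$ on $K_i$, and $|\lambda_w-\tilde\lambda_j|\le\kappa$ on $\tilde K_j$.
- If $\|u\|_{C^1}\le\varepsilon_0$, then the motion $a=\alpha_i+u$ of any $w\in K_i$ satisfies (3.3), and so does the motion $b=\beta_j+u$ of any $w\in\tilde K_j$.

*Step 2: one encounter at a time.* For $w\in K_i$, let $t_{wj}$ be the unique zero of the increasing function
$$G_{wj}:=\beta_j+\lambda_w\alpha_i-k_w.$$
This is the time at which $w$ meets the front $\{b=\beta_j\}$. Similarly, for $\tilde w\in\tilde K_j$, let $t_{\tilde wi}$ be the unique zero of
$$F_{\tilde wi}:=\alpha_i+\lambda_{\tilde w}\beta_j-k_{\tilde w}.$$

Adding a constant to $\beta_j$ changes $t_{wj}$ strictly monotonically and leaves $t_{wj'}$ unchanged for $j'\ne j$. The analogous statement holds for $\alpha_i$ and $t_{\tilde wi}$. By Fubini's theorem, we can add constants smaller than $\varepsilon_0/2$ to the $\alpha_i$ and $\beta_j$ so that a.e. particle has pairwise distinct encounter times.

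We do so, and halve $\varepsilon_0$. After discarding mass less than $\eta/4$, we may assume that the encounter times of each particle are at least $4\tau$ apart, for some $\tau>0$.

*Step 3: alternating platoons.* Put $f_{ij}:=\alpha_i'+\tilde\lambda_j\beta_j'$ and $g_{ij}:=\beta_j'+\lambda_i\alpha_i'$. Define
$$p_{ij}:=\frac1{f_{ij}}-\frac{\lambda_i}{g_{ij}}=\frac{(1-\lambda_i\tilde\lambda_j)\beta_j'}{f_{ij}g_{ij}},\qquad q_{ij}:=\frac1{g_{ij}}-\frac{\tilde\lambda_j}{f_{ij}}=\frac{(1-\lambda_i\tilde\lambda_j)\alpha_i'}{f_{ij}g_{ij}}.$$
Both functions are at least $m^3/3$.

Let $h>0$. For $w\in K_i$ and $\tilde w\in\tilde K_j$, let $u_{wj}$ and $u_{\tilde wi}$ be the least non-negative numbers such that
$$t_{wj}+p_{ij}(t_{wj})\,u_{wj}\in h\mathbb Z,\qquad t_{\tilde wi}+q_{ij}(t_{\tilde wi})\,u_{\tilde wi}\in h(\mathbb Z+\tfrac12).\tag{3.5}$$
These numbers are $O(h)$. Take a smooth $\psi:\mathbb R\to[0,1]$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Set
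$$u_w(t):=\sum_ju_{wj}\,\psi\Big(\frac{t-t_{wj}}\tau\Big),\qquad u_{\tilde w}(t):=\sum_iu_{\tilde wi}\,\psi\Big(\frac{t-t_{\tilde wi}}\tau\Big).$$
The terms of each sum have disjoint supports. Hence $u_w,u_{\tilde w}=O(h)$, and their $C^1$ norms tend to zero uniformly as $h\to0$. For small $h$, the motions $a=\alpha_i+u_w$ and $b=\beta_j+u_{\tilde w}$ therefore define a Borel map $\zeta$ that satisfies (3.3).

Write $X_w,X_{\tilde w}$ for these motions. Then
$$\Delta_1:=a(X_w-X_{\tilde w})=F_{\tilde wi}+u_w+\lambda_{\tilde w}u_{\tilde w},$$
$$\Delta_2:=b(X_{\tilde w}-X_w)=G_{wj}+\lambda_wu_w+u_{\tilde w}.$$
We claim that, for small $h$ and all retained $w,\tilde w$,
$$\max(|\Delta_1(t)|,|\Delta_2(t)|)\ge\kappa h,\qquad0\le t\le1.\tag{3.6}$$

Suppose that (3.6) fails at $t$. Write $s:=t_{wj}$ and $\tilde s:=t_{\tilde wi}$. Since $F_{\tilde wi}',G_{wj}'\ge m$, both $t-s$ and $t-\tilde s$ are $O(h)$. For small $h$ this gives $u_w(t)=u_{wj}$ and $u_{\tilde w}(t)=u_{\tilde wi}$. Taylor's formula yields
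$$f_{ij}(t)(t-\tilde s)+u_{wj}+\tilde\lambda_ju_{\tilde wi}=O(\kappa h)+o(h),$$
$$g_{ij}(t)(t-s)+\lambda_iu_{wj}+u_{\tilde wi}=O(\kappa h)+o(h).$$
The terms $o(h)$ are uniform in $w,\tilde w,t$, because there are finitely many fronts.

Divide these equations by $f_{ij}(t)$ and $g_{ij}(t)$ respectively, and subtract. By continuity of $p_{ij}$ and $q_{ij}$,
$$\big(s+p_{ij}(s)u_{wj}\big)-\big(\tilde s+q_{ij}(\tilde s)u_{\tilde wi}\big)=O(\kappa h)+o(h).$$
By (3.5), the left side has modulus at least $h/2$. Choose $\kappa$ so that the term $O(\kappa h)$ is at most $h/4$. We obtain a contradiction for small $h$, which proves (3.6).

*Step 4: restoring the order.* By Lusin's theorem, $\zeta$ is continuous on a compact set $H$ of retained particles with $\mu((U\cup\tilde U)\setminus H)<\eta$. Let $\hat z$ be given by Lemma 3.1.

By (3.4), at each time in $J_\eta$, a particle of $H$ occupies the $\zeta$-position of some particle of $H$ on the same oriented line. Membership in $U$ or $\tilde U$ depends only on the direction. So (3.6) also holds for $\hat z$, for particles in $H$ and times in $J_\eta$.

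Adding to $H$ the particles outside $U\cup\tilde U$, we get $\hat z\in\mathcal O(U\times\tilde U,\eta)$. Since $\delta$ is arbitrarily small, the lemma follows. ∎

**Proof of Theorem 2.1.** Clearly (c) implies (b).

Suppose (b). We may take $\mathcal G$ to be $\sigma$-compact and to consist of paths that stay in their segments. The set of endpoint pairs is then Borel. If two collinear pairs violated (2.1), the corresponding paths would meet in $(0,1)$ by the intermediate value theorem. This proves (a).

Suppose (a). If $\pi(\mathcal E)=0$, then (c) is trivial. Otherwise consider the following sets, for $\eta=2^{-n}$, $n\ge2$:

1. $\mathcal O(U\times\tilde U,\eta)$, for all $a,b$ with rational coefficients;
2. $\mathcal O(R_k,\eta)$, where $R_k:=\{(w,\tilde w):\tilde w\preceq w,\ |w-\tilde w|\ge1/k\}$, $k\ge1$;
3. $\{z:\mu(z_w(\eta)>z_w(0),\ z_w(1-\eta)<z_w(1))>1-\eta\}$.

All of them are open. Those of the first family are dense by Lemma 3.3. The others contain every mixed timetable, by (3.1) and (3.2). By Baire's theorem, some $z$ belongs to all these sets and to the residual set of Lemma 3.2.

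By the Borel–Cantelli lemma there is a Borel set $D\subset\Gamma\cap\mathcal E$ with $\mu(D)=1$ and the following properties. No pair from $D$ that belongs to one of the sets $U\times\tilde U$ or $R_k$ meets in $(0,1)$. For $w\in D$ we have $z_w'\in\{0,v(w)\}$ a.e., and $X^z_w(t)$ lies in the open segment $(x,y)$ for $0<t<1$.

Let $\mathcal G$ consist of the paths $X^z_w$, $w\in D$, and the constant paths $x$ with $(x,x)\in\Gamma$. It is Borel, being an injective Borel image of a Borel set. Consider two distinct paths in $\mathcal G$, with endpoints $w$ and $\tilde w$.

*Independent directions.* Choose $a,b$ with $a(e_w)=b(e_{\tilde w})=1$ and $b(e_w)=a(e_{\tilde w})=-1/4$. For nearby rational forms we have $(w,\tilde w)\in U\times\tilde U$. So the paths do not meet.

*The same oriented line.* Then $w$ and $\tilde w$ are comparable, and in one order they form a pair in some $R_k$. So the paths do not meet.

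*Opposite directions on one line, or $w\in D$ and $\tilde w$ stationary.* A meeting point with coordinate $\xi$ on the line of $w$ would give $x<\xi<y$ and $\tilde y\le\xi\le\tilde x$ in that coordinate. This contradicts (2.1).

Paths on distinct parallel lines, and distinct constant paths, do not meet either.

Finally, for $w\in D$ put
$$A(w):=\{t\in[0,1):\limsup_{n\to\infty}n\,(z_w(t+1/n)-z_w(t))>0\},$$
and put $A(w):=\emptyset$ otherwise. This set is jointly measurable. For $w\in D$ we have $z_w(t)-z_w(0)=v(w)|A(w)\cap[0,t]|$. Hence $A(X_0,X_1)$ satisfies (c). ∎

**Proof of Corollary 2.1.** Part (i) follows from the description (1.3) of the minimizers and Theorem 2.1 with $v(x,y)=|y-x|/(1-\varepsilon)$.

For (ii) we use the secondary minimization of [3]. By duality, the plans that minimize $E|X_1-X_0|$ are those concentrated on $\Sigma:=\{f(x)-f(y)=|x-y|\}$, for some $1$-Lipschitz $f$. Among them, let $\pi$ minimize $E|X_1-X_0|^2$. It is optimal for the lower semicontinuous cost equal to $|x-y|^2$ on $\Sigma$ and to $+\infty$ elsewhere. So it is concentrated on a Borel set $\Gamma\subset\Sigma$ that is cyclically monotone for this cost [3].

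Suppose that two collinear pairs in $\Gamma$ violate (2.1). Exchanging their targets does not increase the sum of the distances, so the new pairs lie in $\Sigma$. The exchange strictly decreases the sum of the squares, which is impossible. Thus $\pi$ is monotone on lines.

Apply Theorem 2.1 with a function $v$ that equals $r$ on the product of the supports. The resulting process has cost $\frac{\ell(r)}r\int|y-x|\,d\pi$. This is minimal, because $\ell(u)\ge\frac{\ell(r)}ru$ on $[0,r]$. ∎

For Proposition 2.1 we use the following theorem of Csörnyei [5].

*Let $\nu$ be a finite Borel measure on $\mathbb R^2$ and let $Q\subset\mathbb R^2$ be a Borel set. There is a Borel family $\mathcal L$ of lines such that $\nu(\bigcup\mathcal L\setminus Q)=0$ and, at each point of $Q$, the directions of the lines of $\mathcal L$ through that point form a residual set.*

**Proof of Proposition 2.1.** Let $\pi$ be the law of $(X_0,X_1)$.

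*Step 1: places to wait.* Call a point of the open segment of $w\in\Gamma$ *private* if it lies on no other segment of $\Gamma$. We show that, after a null set is removed from $\Gamma$, private points are dense in every segment.

Choose coordinates $\xi_1,\dots,\xi_d$ such that $\xi_1$ is non-constant on a.e. segment, and discard the other segments. Write the line of $w$ as $\xi_j=\alpha_j\xi_1+\beta_j$, $2\le j\le d$, and put $\Lambda_j(w):=(\alpha_j,\beta_j)$.

For each $j$ and each rational disc $Q$, apply Csörnyei's theorem to $(\Lambda_j)_\#\pi$ and $Q$, obtaining a family $\mathcal L_{j,Q}$. Remove from $\Gamma$ the countably many null sets $\Lambda_j^{-1}(\bigcup\mathcal L_{j,Q}\setminus Q)$. Then pass to a $\sigma$-compact subset of full measure.

Fix $w\in\Gamma$. For $s\in\mathbb R$, consider the line through $\Lambda_j(w)$ on which $\alpha s+\beta$ is constant. For a residual set of $s$, and for every $j$, this line belongs to all $\mathcal L_{j,Q}$ with $\Lambda_j(w)\in Q$. It therefore contains no other point of $\Lambda_j(\Gamma)$.

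For such $s$, the point with $\xi_1=s$ on the line of $w$ lies on no other line of $\Gamma$. If it lies in the open segment of $w$, it is private, because segments on one line do not overlap.

The set of pairs $(w,\xi)$ such that $\xi$ lies on the segments of both $w$ and another element of $\Gamma$ is $\sigma$-compact. So being private is a Borel condition. By measurable selection, private points can be chosen as Borel functions of $w$ off a null set.

*Step 2: the motion.* Up to a null set, write $\Gamma$ as a disjoint union of compact sets $K_1,K_2,\dots$ with the following property. For each $k$ there is a linear coordinate system in which $y-x$ has positive coordinates for all $(x,y)\in K_k$. Let $\Theta_k$ be the first of these coordinates.

Let $f_k:\mathbb R^d\to[0,1]$ be an injective Borel function that is increasing for the corresponding coordinatewise order. To obtain one, map each coordinate increasingly onto $(0,1)$, interlace the binary digits, and read the result in base three.

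For $w=(x,y)\in K_k$ choose private points $p(w),q(w)$, in this order along the segment, such that:

- $[x,p(w)]$ contains no initial point of $K_1\cup\dots\cup K_{k-1}$;
- $[q(w),y]$ contains no terminal point of $K_1\cup\dots\cup K_{k-1}$.

This is possible because those two sets of points are compact and do not contain $x$ and $y$, respectively.

Put $I_k:=(4^{-k}/2,4^{-k})$. Let $t_k^1,t_k^2,t_k^3$ be the midpoints of $I_k$, $I_k+\frac13$ and $1-I_k$. All these intervals are disjoint. The particle $w\in K_k$ passes a point $\xi$ of the legs $[x,p]$, $[p,q]$, $[q,y]$ at the respective times
$$t_k^1+\varepsilon_k(\Theta_k(\xi)-f_k(x)),\qquad t_k^2+\varepsilon_k(\Theta_k(\xi)-f_k(x)),\qquad t_k^3+\varepsilon_k(\Theta_k(\xi)-f_k(y)).$$
It rests at all other times. Here $\varepsilon_k>0$ is so small that each leg is completed within its interval. The speed is the same on the three legs, so the path has the required form.

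*Step 3: there is no collision.* Two particles that move at the same time belong to the same $K_k$ and are on the same leg. They cannot meet, since $f_k$ is injective. A particle at a private point is never hit.

No particle arrives before all have departed. Distinct particles have distinct initial points and distinct terminal points. It remains to exclude a moving particle $w\in K_k$ hitting a particle $\tilde w\in K_j$ that rests at $\tilde x$ or at $\tilde y$.

A collision at $\tilde x$ would occur during $I_k$. The classes $j>k$ have already left, and the classes $j<k$ are excluded by the choice of $p(w)$. So $j=k$ and $\tilde x\in(x,p(w)]$. Then $f_k(\tilde x)>f_k(x)$, so $\tilde w$ leaves $\tilde x$ strictly before $w$ reaches it.

A collision at $\tilde y$ would occur during $1-I_k$. The classes $j>k$ have not yet arrived, and the classes $j<k$ are excluded by the choice of $q(w)$. So $j=k$ and $\tilde y\in[q(w),y)$. Then $f_k(\tilde y)<f_k(y)$, so $\tilde w$ reaches $\tilde y$ strictly after $w$ has passed it. ∎

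We turn to Theorem 2.2 and assume (A2). Put $c(x,y):=\ell(|x-y|)$. For $x\ne y$, the matrix $D^2_{xx}c=-D^2_{xy}c$ has the eigenvalue $\ell''(|x-y|)<0$ in the direction of $y-x$. On the orthogonal complement it has the eigenvalue $\ell'(|x-y|)/|x-y|>0$.

The map $y\mapsto\nabla_xc(x,y)$ is a diffeomorphism of $\mathbb R^d\setminus\{x\}$ onto an open set. Let $Y(x,\cdot)$ be its inverse. For a function $\Phi$ put, wherever defined,
$$S_\Phi(x):=Y(x,\nabla\Phi(x)),\qquad M_\Phi(x):=D^2_{xx}c(x,S_\Phi(x))-D^2\Phi(x).$$
Then $S_\Phi(x)-x$ is parallel to $\nabla\Phi(x)$, and
$$DS_\Phi=(D^2_{xx}c)^{-1}M_\Phi.\tag{3.7}$$

We use the following standard facts for a pair in $\mathcal D$ with densities $\rho_0,\rho_1$ (see [9], [16, Chapters 5, 10, 11] and [2, Lemma 5.5.3]).

- The optimal plan is unique and depends weakly continuously on the marginals.
- It is induced by $S_\phi$, where $\phi$ is a locally semiconcave Kantorovich potential on $D_0$. This map is injective on a set of full $P_0$-measure.
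- At each point $x$ where $\phi$ is differentiable, $S_\phi(x)\in\overline{D_1}$, and $x$ minimizes $c(\cdot,S_\phi(x))-\phi$ on $D_0$.
- With the Alexandrov Hessian and the approximate derivative, $M_\phi\ge0$ and (3.7) hold a.e., and
$$\rho_0=\rho_1(S_\phi)\,|\det DS_\phi|\quad P_0\text{-a.e.}\tag{3.8}$$

In particular, $M_\phi>0$ $P_0$-a.e.

Let $K\subset D_0$ be compact and let $\Phi$ be $C^2$ near $K$. Call $(K,\Phi)$ *regular* if $S_\Phi$ is defined on $K$ with values in $D_1$, if $M_\Phi>0$ on $K$, and if
$$G(x,\tilde x):=c(\tilde x,S_\Phi(x))-c(x,S_\Phi(x))-\Phi(\tilde x)+\Phi(x)>0\tag{3.9}$$
for all distinct $x,\tilde x\in K$. This is a form of strong $c$-concavity (compare [8]). The next two lemmas are proved in the Appendix.

**Lemma 3.4.** *(i) If $(K,\Phi)$ is regular, then $K$ has a compact neighborhood $K^+$ such that $(K^+,\Phi+Q)$ is regular whenever $\|Q\|_{C^2(D_0)}$ is small.*

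*(ii) If, in addition, $P_0$ is an absolutely continuous probability measure on $K$, then $(P_0,(S_\Phi)_\#P_0)$ belongs to $\mathcal D$ and has optimal map $S_\Phi$. Moreover, $(S_{\Phi+Q})_\#P_0\to(S_\Phi)_\#P_0$ in total variation as $Q\to0$ in $C^2$.*

*(iii) The pairs $(P_0,(S_\Phi)_\#P_0)$ obtained in this way are dense in $\mathcal D$.*

**Lemma 3.5.** *Let $(P_0,P_1)$ be a pair as in Lemma 3.4 (ii). Suppose that $\rho_0$ is a positive constant on an open ball $B\subset K$ with center $x_0$. Let $\Psi:W\to\mathbb R^d$ be smooth on an open neighborhood $W$ of $w_0:=(x_0,S_\Phi(x_0))$. Suppose that $x\mapsto\Psi(x,S_\Phi(x))$ has an invertible derivative at $x_0$.*

*Then there is a ball $B^*$ centered at $\Psi(w_0)$ with the following property. If $(P_0^n,P_1^n)\to(P_0,P_1)$ in $\mathcal D$, and their optimal plans are concentrated on Borel sets $\Gamma_n$, then*
$$|B^*\setminus\Psi(\Gamma_n\cap W)|\to0.$$

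**Proof of Theorem 2.2.** By Corollary 2.1, a pair belongs to $\mathcal C$ if and only if its optimal plan is monotone on lines.

*Proof of (i).* By (3.7), the approximate derivative of $S_\phi$ is $M_\phi/\ell''<0$ $P_0$-a.e. So $S_\phi$ cannot be non-decreasing on a set of full $P_0$-measure.

*Proof of (iii).* Let $F_k$ be the compact set of $(w,\tilde w)\in(\overline{D_0}\times\overline{D_1})^2$ whose four points are collinear and satisfy $\langle x-\tilde x,y-\tilde y\rangle\le-1/k$. Consider this condition on a plan $\pi$:
$$\text{there is an open set }O_k\text{ with }\pi(O_k)>1-2^{-k}\text{ and }(O_k\times O_k)\cap F_k=\emptyset.$$
It is weakly open. A plan that is monotone on lines satisfies it for every $k$, by inner regularity and compactness. Conversely, if it holds for every $k$, then $\liminf_kO_k$ has full measure and its intersection with $\overline{D_0}\times\overline{D_1}$ is monotone on lines. Hence $\mathcal C$ is a $G_\delta$ set.

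For density, start from a pair as in Lemma 3.4 (ii). By that lemma we may assume that $\Phi$ is smooth on an open neighborhood $\Omega$ of $K$. Let $\mathcal Q$ be the space of polynomials of degree at most two, and let $n:=\dim\mathcal Q$. Define
$$Z:=\{(x,\tilde x,Q)\in\Omega^2\times\mathcal Q:x\ne\tilde x,\ \nabla(\Phi+Q)(x),\nabla(\Phi+Q)(\tilde x)\in\mathbb R(\tilde x-x)\}.$$

The $2(d-1)$ equations that locally define $Z$ have independent derivatives in $Q$. Indeed, let $\xi,\tilde\xi\perp\tilde x-x$, and let $s$ be affine with $s(x)=0$ and $s(\tilde x)=1$. The polynomial
$$(1-s)\langle\xi,\cdot-x\rangle+s\,\langle\tilde\xi,\cdot-x\rangle$$
has gradient $\xi$ at $x$ and gradient $\tilde\xi$ at $\tilde x$.

Thus $Z$ is a smooth manifold of dimension $n+2$. Since $d\ge3$, its image under $(x,\tilde x,Q)\mapsto(x,Q)$ is a null set in $\mathbb R^{d+n}$. By Fubini's theorem, for a.e. $Q$, the graph of $S_{\Phi+Q}$ over a set of full $P_0$-measure contains no two distinct collinear pairs. Letting such $Q$ tend to zero and using Lemma 3.4, we see that $\mathcal C$ is dense.

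*Proof of (ii) and (iv).* We insert two nested segments of small mass, and show that the resulting collisions survive every small perturbation.

Start from a pair as in Lemma 3.4 (ii). Fix $x_1\in K$, and put $y_1:=S_\Phi(x_1)$, $r:=|y_1-x_1|$ and $e:=(y_1-x_1)/r$. Remove a small open ball around $x_1$ from $K$, leaving a compact set $K^-$ of almost full $P_0$-measure. For small $\varepsilon>0$ put
$$x_2:=x_1+\varepsilon e,\qquad y_2:=y_1-\varepsilon e,\qquad C_1:=\Phi(x_1),\qquad C_2:=C_1-\varepsilon\ell'(r-\varepsilon).$$
Keep $\Phi$ unchanged near $K^-$. Near $x_i$, $i=1,2$, redefine it by
$$\Phi(x):=C_i+c(x,y_i)-c(x_i,y_i)-\tfrac12\langle M(x-x_i),x-x_i\rangle,$$
where $M$ is positive definite. Then $S_\Phi(x_i)=y_i$ and $M_\Phi(x_i)=M$. By (3.7), we can take $M$ so small that both matrices $I+DS_\Phi(x_i)$ are invertible. If $d=2$, we also require $Me\notin\mathbb Re$.

Strict concavity gives
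$$G(x_1,x_2)=\ell(r-\varepsilon)-\ell(r)+\varepsilon\ell'(r-\varepsilon)>0,$$
$$G(x_2,x_1)=\ell(r-\varepsilon)-\ell(r-2\varepsilon)-\varepsilon\ell'(r-\varepsilon)>0.$$
The inequalities (3.9) between $x_1$ and $K^-$ are unchanged. Those between $x_2$ and $K^-$ follow from them by compactness when $\varepsilon$ is small. So $(K^-\cup\{x_1,x_2\},\Phi)$ is regular. By Lemma 3.4 (i), it remains regular when small closed balls around $x_1$ and $x_2$ are added.

Mix $P_0(\,\cdot\,|K^-)$ with a small uniform mass on these balls, and take its image under $S_\Phi$ as the second marginal. The resulting pairs $(P_0^*,P_1^*)$ are dense in $\mathcal D$. It suffices to show that none of them lies in the closure of $\mathcal C_0$, nor in that of $\mathcal C$ when $d=2$.

Let $W_1,W_2$ be disjoint small open neighborhoods of $w_1:=(x_1,y_1)$ and $w_2:=(x_2,y_2)$. Suppose that $\Psi$ satisfies the hypothesis of Lemma 3.5 at both points and that $\Psi(w_1)=\Psi(w_2)$. Consider any sequence tending to $(P_0^*,P_1^*)$, with optimal plans concentrated on Borel sets $\Gamma_n$. By Lemma 3.5,
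$$\Psi(\Gamma_n\cap W_1)\cap\Psi(\Gamma_n\cap W_2)\ne\emptyset\quad\text{for large }n.\tag{3.10}$$

First take $\Psi(x,y):=(x+y)/2$. The hypotheses hold by the choice of $M$. Then (3.10) says that two distinct constant-velocity paths from $\Gamma_n$ meet at time $1/2$. This proves (iv).

Now let $d=2$. Choose orthonormal coordinates whose first axis is the line through $x_1$ and $y_1$. Let $\Psi(x,y)$ consist of the slope and the intercept of the line through $x$ and $y$. Then $\Psi(w_1)=\Psi(w_2)=0$.

The Jacobian determinant of $\Psi(x,S_\Phi(x))$ at $x_i$ is $\langle DS_\Phi(x_i)e,e^\perp\rangle/|y_i-x_i|$. It is non-zero by (3.7), since $Me\notin\mathbb Re$ and $e^\perp$ is an eigenvector of $D^2_{xx}c$. By (3.10), $\Gamma_n$ contains a pair in $W_1$ and a pair in $W_2$ on the same line. These violate (2.1) if the $W_i$ are small, because
$$\langle x_1-x_2,y_1-y_2\rangle=-\varepsilon^2<0.$$
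Hence $\mathcal C$ is nowhere dense.

To see that $\mathcal C$ is non-empty, let $P_0$ be uniform on a ball around $x_1$ so small that $\Psi(x,S_\Phi(x))$ is injective on it. Distinct segments then lie on distinct lines, so $(P_0,(S_\Phi)_\#P_0)\in\mathcal C$.

*Proof of (v).* The optimal plan is concentrated on a Borel set $\Gamma$ that is monotone on lines, is $c$-cyclically monotone, and is the graph of an injective map.

Suppose that two distinct segments of $\Gamma$ share more than one point. By (2.1) they have the same orientation. After relabeling, $x<\tilde x<y<\tilde y$ on their common line. Strict concavity gives
$$\ell(\tilde y-x)+\ell(y-\tilde x)<\ell(y-x)+\ell(\tilde y-\tilde x),$$
which contradicts cyclical monotonicity. Hence Proposition 2.1 applies. The process it gives is a minimizer by (1.3). ∎

## 4 Appendix

**Proof of Lemma 3.4.** (i) The function $G(x,\cdot)$ and its gradient vanish at $x$, and its Hessian there is $M_\Phi(x)$. By uniform continuity there is $r>0$ such that this Hessian is positive definite on the ball of radius $r$ around $x$. This holds for all $x$ near $K$ and all small $C^2$ perturbations of $\Phi$. It gives (3.9) for $0<|x-\tilde x|\le r$.

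For $|x-\tilde x|\ge r$, inequality (3.9) persists by compactness. The other conditions are open.

(ii) If $S_\Phi(x)=S_\Phi(\tilde x)$, then $G(x,\tilde x)+G(\tilde x,x)=0$. So $S_\Phi$ is injective on $K^+$. By (3.7) it is a $C^1$ diffeomorphism on the interior of $K^+$, and $(S_\Phi)_\#P_0$ is absolutely continuous. Summing (3.9) over cycles shows that the graph of $S_\Phi$ is $c$-cyclically monotone, so $S_\Phi$ is optimal.

As $Q\to0$ in $C^2$, the diffeomorphisms $S_{\Phi+Q}$ converge to $S_\Phi$ in $C^1$. For a continuous density with compact support in the interior of $K^+$, the images converge in total variation, by the change of variables formula and Scheffé's lemma. The general case follows by approximation in $L^1$, since taking images does not increase total variation.

(iii) Take any pair in $\mathcal D$, with potential $\phi$. By Alexandrov's theorem and Whitney's extension theorem, $\phi$ agrees to second order with a $C^2$ function $\Phi$ on a compact set $K$ of $P_0$-measure arbitrarily close to one. We may assume that on $K$ the map $S_\phi$ is injective, takes values in $D_1$, and has $M_\phi>0$.

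The minimizing property of $\phi$ gives $G\ge0$ on $K\times K$. If $G(x,\tilde x)=0$, then $\tilde x$ also minimizes $c(\cdot,S_\phi(x))-\phi$. This forces $S_\phi(\tilde x)=S_\phi(x)$, and hence $\tilde x=x$. So $(K,\Phi)$ is regular. The measure $P_0(\,\cdot\,|K)$ and its image approximate the given pair. ∎

**Proof of Lemma 3.5.** The main point is the strong convergence of the Hessians of the potentials. For the quadratic cost and densities bounded above and below, such convergence is due to De Philippis and Figalli [7]. We prove the local version needed here.

Write $S:=S_\Phi$ and $M:=M_\Phi$. Let $\phi_n$ be the potentials of $(P_0^n,P_1^n)$, and put $S_n:=S_{\phi_n}$ and $M_n:=M_{\phi_n}$.

*Step 1: weak convergence.* The measure $(\mathrm{id},S_n)_\#P_0$ differs from the $n$-th optimal plan by at most $\|P_0^n-P_0\|$ in total variation. So it converges weakly to $(\mathrm{id},S)_\#P_0$. Hence $S_n\to S$ in measure on $B$, and $\nabla\phi_n\to\nabla\Phi$ in $L^1(B)$.

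Using distributional Hessians, define the matrix-valued measures
$$\mathsf M_n:=D^2_{xx}c(x,S_n(x))\,dx-D^2\phi_n=M_n\,dx+\mathsf M_n^{s}.$$
We have $M_n\ge0$, and the singular part $\mathsf M_n^s$ is non-negative by semiconcavity. These measures converge to $M\,dx$ as distributions on $B$. Being non-negative, they also converge against continuous test functions with compact support.

*Step 2: convergence of determinants.* The density $\rho_1$ is continuous and positive on the open set $S(B)$. For each $\varepsilon>0$,
$$P_0\big(|\rho_1^n-\rho_1|\circ S_n>\varepsilon\big)\le\|P_0^n-P_0\|+P_1^n\big(|\rho_1^n-\rho_1|>\varepsilon\big)\to0.$$
So $\rho_1^n(S_n)\to\rho_1(S)$ in measure on $B$. Also $\rho_0^n\to\rho_0>0$ in measure on $B$. Put $N_n:=M^{-1/2}M_nM^{-1/2}\ge0$. By (3.7) and (3.8), $\det N_n\to1$ in measure on $B$.

*Step 3: strong convergence.* Since $\operatorname{tr}N_n\ge d(\det N_n)^{1/d}$, bounded convergence gives $(d-\operatorname{tr}N_n)_+\to0$ in $L^1(B)$. On the other hand, for $0\le\chi\in C_c(B)$, Step 1 gives
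$$\int\chi\,(\operatorname{tr}N_n-d)\,dx+\int\chi\operatorname{tr}(M^{-1}d\mathsf M_n^s)\to0.$$
Therefore $\mathsf M_n^s\to0$ locally in total variation, and $\operatorname{tr}N_n\to d$ in $L^1_{\rm loc}(B)$.

The identity is the only non-negative symmetric matrix with trace $d$ and determinant $1$. So $N_n\to I$ in measure. The convergence also holds in $L^1_{\rm loc}(B)$, because $\|N_n\|\le\operatorname{tr}N_n$. It follows that
$$\nabla\phi_n-\nabla\Phi\to0\quad\text{in the }BV\text{ norm, locally in }B.\tag{4.1}$$

*Step 4: the images.* Put $f(x):=\Psi(x,S(x))$. Choose a closed ball $B'\subset B$ around $x_0$ on which $f$ is a diffeomorphism and $(x,S(x))\in W$. Let $B^*$ be a closed ball around $f(x_0)$ contained in $f(\operatorname{int}B')$.

Every $u\in BV(\mathbb R^d;\mathbb R^d)$ agrees with a $C_d$-Lipschitz map outside a set of measure at most $C_d|Du|(\mathbb R^d)$, where $C_d$ depends only on $d$ [1, Theorem 5.34]. Apply this to (4.1), after multiplication by a cutoff. We obtain uniformly Lipschitz maps $g_n$ that equal $\nabla\phi_n-\nabla\Phi$ on $B'\setminus E_n$, where $E_n\subset B'$ and $|E_n|\to0$. They tend to zero in measure on $B'$, and hence uniformly there.

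Enlarge $E_n$ by the set of $x\in B'$ with $(x,S_n(x))\notin\Gamma_n$. This set is $P_0^n$-null, so we still have $|E_n|\to0$.

For large $n$, the maps
$$f_n(x):=\Psi\big(x,Y(x,\nabla\Phi(x)+g_n(x))\big)$$
are defined on $B'$. They are uniformly Lipschitz and converge uniformly to $f$. By the homotopy invariance of the Brouwer degree, $B^*\subset f_n(B')$ for large $n$. Since $f_n(B'\setminus E_n)\subset\Psi(\Gamma_n\cap W)$, we conclude that
$$|B^*\setminus\Psi(\Gamma_n\cap W)|\le|f_n(E_n)|\le\operatorname{Lip}(f_n)^d\,|E_n|\to0.\qquad∎$$
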